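# The block length threshold for maximum common characters in blocks on random strings

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximate string matching; Block moves; Random strings; Thresholds; Network flows; Local lemma

## Abstract

The problem *maximum common characters in blocks* (MCCB) asks how much of two strings can be covered by non-overlapping common substrings of length at least $k$. We determine when this length constraint starts to matter for uniformly random strings of equal length $n$ over a fixed alphabet of size $q\ge2$. The largest $k$ for which the optimum still equals the letter-count bound is $\log_q n-\log_q\log_q n$, up to an additive term that is bounded in probability. If $k$ lies below this value by an amount tending to infinity, one set containing almost all strings has the property that every pair of its members attains the bound. For independent strings, the similarity falls from near one to near zero only at a second threshold, $\log_q n+\log_q\log_q n$. Between the two thresholds we determine the uncovered fraction up to a factor $O(\log\log n)$.

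## 1. Introduction

A similarity measure that lets substrings be reordered for free needs a rule against very short substrings. The measure Carla (Mergen and Heuser, 2005) imposes a minimum length. Ritt et al. (2009) formalized its computation as *maximum common characters in blocks* (MCCB):

**Instance** Strings $s,t$ over an alphabet $\Sigma$ and an integer $k\ge1$.

**Solution** A set of *blocks*, each pairing a substring of $s$ of length at least $k$ with an equal substring of $t$, such that no two overlap in either string.

**Objective** Maximize the total length of the blocks.

Let $L_k=L_k(s,t)$ be the optimum. For two strings of length $n$, the Carla similarity is $\sigma=L_k/n$. If $|s|_a$ is the number of occurrences of the letter $a$ in $s$, then

$$\sum_{a\in\Sigma}\min(|s|_a,|t|_a)=L_1\ge L_2\ge\cdots.$$

Thus the parameter $k$ is all that separates Carla from a comparison of letter counts. It is also the reason for the hop constraints in the integer programs of Ritt et al. We ask how large $k$ must be before it has any effect on typical strings.

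Throughout, $q=|\Sigma|\ge2$ is fixed, both strings have length $n$, and random strings are uniform. We write $\log$ for $\log_q$ and *whp* for "with probability tending to one as $n\to\infty$". Implicit constants depend only on $q$. The answer involves two quantities,

$$\mu=\frac{n}{kq^k},\qquad \lambda=k^2\mu=\frac{kn}{q^k}.$$

Our main result, Theorem 2, states that if $\mu\to\infty$, however slowly, then $L_k=L_1$ for every pair from a set containing almost all strings. In this range the length constraint does not cost a single character. For example, a random string whp has similarity exactly one to its reversal, and to a random anagram of itself.

Theorem 1 shows that this determines the threshold for $k$ up to an additive constant. Together with Theorem 3, it also describes independent strings above the threshold. Table 1 summarizes the results.

**Table 1.** Behavior, whp, of two independent random strings for $k=\log n+\gamma\log\log n+O(1)$ with $\gamma$ fixed.

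| Range | Result |
|---|---|
| $\gamma<-1$ | $L_k=L_1$ |
| $-1<\gamma<1$ | $L_k<L_1$ and $1-\sigma=(\log n)^{-(1-\gamma)/2+o(1)}$ |
| $\gamma>1$ | $\sigma=o(1)$ |

## 2. Related work

Ritt et al. (2009) prove that MCCB is NP-complete, give two integer programs, and observe small relaxation gaps on short strings related by random block edits. The same objective underlies the greedy string tiling of Wise (1993). We know of no earlier asymptotic analysis of its optimum on random strings.

Such analyses are classical for the longest common subsequence (Chvátal and Sankoff, 1975) and for the longest common substring, whose length is about $2\log n$ (Arratia and Waterman, 1985). Groenland et al. (2022) study common decompositions of two random permutations. Minimum common string partition (Goldstein et al., 2005) restricts the number of blocks, so leftover characters can be matched one at a time. MCCB forbids this, which is the main obstacle to an exact result.

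The closest work concerns the torn-paper channel (Shomorony and Vahid, 2021), which cuts a string into pieces and shuffles them. For pieces of length at least $a\log n$, with $a\ge1$, Bar-Lev et al. (2023) show that the optimal code rate against an adversary is $1-1/a$. This identifies the scale $\log n$ and bounds the size of sets with no confusable pair. It does not say whether a typical pair is confusable. We show that almost every pair of anagrams is confusable when $\mu\to\infty$.

We borrow three tools. The repeated use of the local lemma on shrinking scales comes from Leighton et al. (1994). The final assignment of letters uses the orientation theorem of Hakimi (1965). The stopping rule in Section 6 is the local rule of Lovász and Winkler (1995).

Section 3 bounds $L_k$ from above. Section 4 gives a deterministic condition for $L_k=L_1$, and Section 5 shows that almost all strings satisfy it when $\mu\to\infty$. Section 6 treats the range between the thresholds.

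## 3. An upper bound by counting

**Theorem 1.** *Let $s,t$ be independent random strings. Then $\mathbb E L_k\le\lambda n$. If $1\le\lambda\le k^2/256$, then*

$$\Pr\left(n-L_k\le \frac{n}{16\sqrt\lambda}\right)\le 2^{1-n/(4k)}.$$

**Proof.** Every covered position of $s$ lies in a substring of length $k$ that also occurs in $t$. The expected number of such pairs of occurrences is at most $n^2q^{-k}$. This gives the first claim.

Put $\delta=1/(16\sqrt\lambda)$, so that $1/k\le\delta\le1/16$. By splitting blocks, we may assume that all have length less than $2k$. A solution leaving at most $\delta n$ characters uncovered then has $j$ blocks, where $n/(4k)\le j\le n/k\le\delta n$.

Fix their lengths $\ell_1,\dots,\ell_j$, in the order of $s$. There are at most $(2\delta n)^j/j!$ choices for the gaps in each string, and $j!$ orders in $t$. Each choice is a solution with probability $\prod_i q^{-\ell_i}$, and these products sum to at most $(2q^{-k})^j$ over all lengths. The expected number of solutions with $j$ blocks is therefore at most

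$$\frac{(8\delta^2n^2q^{-k})^j}{j!}\le(32e\delta^2\lambda)^j=(e/8)^j\le2^{-j}.$$

Summing over $j\ge n/(4k)$ proves the second claim. □

## 4. Exact solutions from balanced partitions

We cut each string into cells in which at most one letter is left undecided. A network flow then determines how many of these letters go to each side.

### 4.1. Flows on words

The de Bruijn digraph has vertex set $\Sigma^k$. Each $w\in\Sigma^{k+1}$ is an arc from its first $k$ letters to its last $k$ letters. For a real vector $X$ on the arcs, let

$$\partial X(u)=\sum_{a\in\Sigma}X(au)-\sum_{a\in\Sigma}X(ua).$$

On vectors $D$ indexed by $\Sigma^k$ with sum zero, define the norm

$$\|D\|_*=\min\{\|X\|_\infty:\partial X=D\}.$$

For any vector $F$ indexed by words, $F[z]$ denotes its sum over the words ending in $z$. Let $P$ be the transition matrix of the walk that deletes the first letter and appends a random one. It is doubly stochastic, and

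$$DP^j(y)=q^{-j}D[y_1\cdots y_{k-j}],\qquad 0\le j\le k.\tag{1}$$

**Proposition 1.** *Let $D$ have sum zero.*

*(a)* $\|D\|_*\le\sum_{j=0}^{k-1}\|DP^j\|_\infty$.

*(b) Suppose that $D=\partial\Phi$, that $1\le d\le k$, and that $|\Phi[z]|\le bq^d$ for all $z\in\Sigma^{k+1-d}$. Then $\|D\|_*\le b+d(\|D\|_\infty+2qb)$.*

**Proof.** The flow $X(ua)=-D(u)/q$ satisfies $\partial X=D-DP$. Apply this to $D,DP,\dots,DP^{k-1}$ and use $DP^k=0$ to obtain (a).

For (b), obtain $\bar\Phi$ by averaging $\Phi$ over the first $d$ letters. Then $\|\bar\Phi\|_\infty\le b$. For $|z|=k-d$ we have

$$(\partial\Phi)[z]=\sum_a\Phi[az]-\sum_a\Phi[za]=(\partial\bar\Phi)[z].$$

Hence $D'=D-\partial\bar\Phi$ satisfies $D'P^d=0$. By (a), $\|D'\|_*\le d\|D'\|_\infty\le d(\|D\|_\infty+2qb)$. Adding $\bar\Phi$ gives the claim. □

### 4.2. Cell partitions

A *cell partition* cuts a string into *short cells* $uv$ and *long cells* $uav$, where $|u|=|v|=k$ and $a\in\Sigma$. We call $u$ and $v$ the left and right *cores*. Let $N(u)$ be the number of cores equal to $u$, and let $\bar N$ be the constant vector with the same sum as $N$.

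For each letter $a$, define a bipartite multigraph $G_a$ on two copies of $\Sigma^k$. It has one edge from the left vertex $u$ to the right vertex $v$ for each long cell $uav$. Directing this edge towards $u$ means cutting the cell into $ua$ and $v$. Directing it towards $v$ means cutting it into $u$ and $av$. Short cells are always cut into their two cores.

Put $\Delta=\mu/(4q)$. A cell partition is *balanced* if:

- **(B1)** $\|N-\bar N\|_*\le\Delta/100$;
- **(B2)** all degrees of all $G_a$ lie between $0.99\Delta$ and $1.01\Delta$;
- **(B3)** in each $G_a$, every set $S$ of at most $q^k$ vertices is joined to its complement by at least $\Delta|S|/6$ edges.

**Proposition 2.** *Let $\Delta\ge100$. Suppose that $s$ and $t$ have balanced partitions with equally many cells, and that $\big||s|_a-|t|_a\big|\le q^k/3$ for all $a$. Then $L_k(s,t)=L_1(s,t)$.*

**Proof.** By (B2), every maximal matching of $G_a$ has at least $q^k/3$ edges. In the string with more copies of $a$, choose a matching of $G_a$ whose size is the surplus. Leave the middle letters of these cells uncovered, and treat the cells as short. Each degree falls by at most one, each cut in (B3) falls by at most $|S|$, and the remaining letter counts agree. We show that all remaining letters can be covered.

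By (B1) and the integrality of network flows, there is an integer vector $X$ with

$$\partial X=N_t-N_s,\qquad \|X\|_\infty\le\Delta/50+1.$$

Using Euler tours, orient each $G_a(t)$ so that every in-degree is within $1/2$ of half the degree. Denote these in-degrees by $A(ua)$ at the left vertex $u$ and by $B(av)$ at the right vertex $v$. In $G_a(s)$ we prescribe the in-degrees

$$h(u)=A(ua)+X(ua)\ \text{ on the left},\qquad h(v)=B(av)-X(av)\ \text{ on the right}.$$

Suppose these can be realized. Then both strings have $A(w)+B(w)$ pieces equal to each $w\in\Sigma^{k+1}$. Their numbers of pieces equal to $u\in\Sigma^k$ differ by $N_s(u)-N_t(u)+\partial X(u)=0$. So all pieces can be matched.

By Hakimi (1965), a multigraph $(V,E)$ has an orientation with prescribed integer in-degrees $h$ if and only if $h(V)=|E|$ and $h(S)\ge e(S)$ for every $S\subseteq V$. Here $e(S)$ counts the edges inside $S$. For the first condition, observe that

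$$\sum_uX(ua)-\sum_vX(av)=\sum_u\partial X(u)\,|u|_a=\sum_u\big(N_t(u)-N_s(u)\big)|u|_a.$$

Since the remaining letter counts agree, the right side equals $|E(G_a(s))|-|E(G_a(t))|$. Hence $h(V)=|E(G_a(s))|$.

For the second condition, the function $h-\deg/2$ on $G_a(s)$ has sum zero and absolute value at most $0.03\Delta+3$. With $j=\min(|S|,|V\setminus S|)$, we obtain

$$h(S)-e(S)=\sum_{v\in S}\Big(h(v)-\tfrac12\deg v\Big)+\tfrac12e(S,V\setminus S)\ge\Big(\frac{\Delta}{12}-\frac12-0.03\Delta-3\Big)j\ge0.\quad\square$$

## 5. Existence of balanced partitions

In Sections 5.1–5.3 we assume that $\mu\to\infty$, that $\mu\le k$, and that $n$ is large. In particular, $k\sim\log n$.

Cutting at fixed positions is not enough, because for slowly growing $\mu$ many words would never occur as cores. We let the cuts move, and fix their positions from coarse to fine.

### 5.1. Probabilistic tools

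**Proposition 3.** *The following hold in a random string.*

*(a) Let $Y$ count the occurrences of a word $z$ that start in a given set of at most $|z|$ consecutive positions. Then $\mathbb E[Y^2e^{Y/2}]\le C_0\,\mathbb EY$ for an absolute constant $C_0\ge1$.*

*(b) Call a position $y$ $J$-crowded if the word of length $k$ starting at $y$ has more than $J$ occurrences starting in $[y,y+k^4]$. For an integer $J\ge2$, this has probability at most $q^{-k}(8\cdot2^{-J}+k^8q^{-k/2})$.*

**Proof.** (a) Given one occurrence, another starting $h\le|z|$ positions later has probability at most $q^{-h}$. If $Y\ge j\ge2$, two occurrences are at distance at least $j-1$. Thus $\Pr(Y\ge j)\le2^{2-j}\mathbb EY$ for all $j\ge1$. The claim follows from $\sqrt e<2$.

(b) Let $y<y_1<\dots<y_J$ be the first $J+1$ occurrences. Suppose that $y_J-y\le k$ and that the word has least period $\rho$. Then $y_J-y\ge J\rho$, and there are at most $q^\rho$ such words. This case contributes at most

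$$\sum_{\rho\ge1}2q^{\rho-k-J\rho}\le8\cdot2^{-J}q^{-k}.$$

Otherwise one of the two gaps between $y,y_1,y_J$ exceeds $k/2$. Reveal the letters in the direction in which this gap comes second. At least $3k/2$ letters are then prescribed by earlier ones. There are at most $k^8$ choices of $y_1,y_J$. □

We also use the following form of the local lemma. It is Theorem 2.1 of Haeupler et al. (2011) with all weights equal to $2p$.

**Local lemma.** *Consider finitely many bad events determined by independent variables. Suppose that each event has probability at most $p$ and depends on at most $K$ variables, that each variable occurs in at most $K$ events, and that $4pK^2\le1$. Then with positive probability no bad event occurs. Conditioning on this multiplies the probability of any event depending on $j$ variables by at most $e^{4pKj}$.*

### 5.2. A random partition

Let $R_0=k$ and $R_{\ell+1}=\lfloor\sqrt{R_\ell}\rfloor$. The *levels* are the indices $\ell$ with $R_\ell\ge4$. Sums and products over levels satisfy

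$$\sum_\ell\frac1{R_\ell}\le\frac13,\qquad\sum_{j\ge\ell}R_j\le\frac43R_\ell,\qquad\prod_{j\ge\ell}R_j\le R_\ell^2.\tag{2}$$

For each level, take independent variables $\xi_{\ell,j}$, uniform on $\{0,\dots,R_\ell-1\}$. Set $H_\ell(jR_\ell^2)=\xi_{\ell,j}$ and interpolate linearly. Define

$$m=\left\lfloor\frac{n-20k^2-2k}{2k+1/2}\right\rfloor,\qquad x_i=10k^2+\Big\lfloor(2k+\tfrac12)i+\sum_\ell H_\ell(i)\Big\rfloor\quad(0\le i\le m).$$

The *inner cell* $i$ consists of positions $x_{i-1}+1,\dots,x_i$. By (2), its length is $2k$ or $2k+1$. The number of long inner cells is always $m/2+O(k)$. The two remaining ends have lengths between $10k^2$ and $10k^2+5k$, so each can be cut into exactly $5k$ cells. Until these are added in Proposition 6, $N$ and $G_a$ refer to the inner cells only.

Fix a level $\ell$, put $R=R_\ell$, and suppose the levels before $\ell$ have been chosen. A *placement* is a core together with a starting position that it can still attain. A *segment* consists of the cells $i$ with $jR^2<i\le(j+1)R^2$, for some $j$. We record three facts.

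- **(F1)** A cell depends on two variables of each level. At level $\ell$, segment $j$ depends only on $\xi_{\ell,j}$ and $\xi_{\ell,j+1}$.
- **(F2)** The attainable positions of a core form an interval of at most $2R$ positions. Each has probability at least $R^{-4}$.
- **(F3)** A position belongs to at most two placements. Each placement has probability at most $2/R$, and at most $4/\sqrt R$ once level $\ell$ is also chosen.

For (F2), use (2) and the fact that a unit change in one variable moves $x_i$ by at most one. For (F3), the ranges of different $x_i$ are disjoint, and one variable has coefficient at least $1/2$ in $H_\ell(i)$. Once level $\ell$ is chosen, the bound becomes $2/R_{\ell+1}\le4/\sqrt R$. At the last level $R\le15$, and the bound is trivial.

A *count* $Z$ is either a value $N(u)$ or a degree in some $G_a$. Its mean $\bar Z$ over the string and all variables is $2mq^{-k}\le\mu$ in the first case and $(1+o(1))\Delta$ in the second. Let $\mathbb E_\ell$ denote expectation given the string and the levels before $\ell$, with the other levels independent and uniform.

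**Proposition 4.** *Whp a random string satisfies $|\mathbb E_0Z-\bar Z|\le\mu^{0.8}$ for every count $Z$, and $\|\mathbb E_0N-\bar N\|_*=O(\mu^{0.8})$.*

**Proof.** Consider $\mathbb E_0N[z]$, where $|z|=k-j$ and $0\le j<k$. By (F3), it has the form

$$\sum_y p_y\,\mathbf 1[z\text{ occurs at }y],$$

with weights $0\le p_y\le4/k$ that do not depend on the string. An expected degree has the same form with $j=-1$. Put $M=\mu q^j$.

Split the starting positions into groups of $|z|$ consecutive positions. Groups of the same parity involve disjoint letters. For one group, let $Y$ be its number of occurrences, and let $V\le Y$ be $k/4$ times its contribution to the sum. For $|\theta|\le1/2$, Proposition 3(a) gives

$$\mathbb Ee^{\theta V}\le\exp(\theta\,\mathbb EV+C_0\theta^2\,\mathbb EY).$$

The values $\mathbb EY$ sum to at most $nq^{j-k}=kM$. Apply Markov's inequality to each parity class with $\theta=\pm M^{-0.2}/(16C_0)$. The original sum then deviates from its mean by more than $M^{0.8}$ with probability at most $4\exp(-\Omega(kM^{0.6}))$.

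There are $O(q^k)$ sums, and $M\ge\mu/q\to\infty$, so whp no such deviation occurs. By (1) and Proposition 1(a),

$$\|\mathbb E_0N-\bar N\|_*\le\sum_{j\ge0}q^{-j}(\mu q^j)^{0.8}=O(\mu^{0.8}).\quad\square$$

### 5.3. Fixing the levels

**Proposition 5.** *Fix the string and the levels before $\ell$. Put $R=R_\ell$, $J=\lceil(\mu R)^{0.1}\rceil$ and $\eta=\mu^{0.8}R^{-1/8}$. Suppose that $\mathbb E_\ell Z\le2\mu$ for all counts, and that no attainable position is $J$-crowded. Then there is an event of positive probability, determined by level $\ell$, on which*

$$|\mathbb E_{\ell+1}Z-\mathbb E_\ell Z|\le\eta\ \text{ for all counts},\qquad\|\mathbb E_{\ell+1}N-\mathbb E_\ell N\|_*=O(\eta\ln(\mu R)).\tag{3}$$

*Conditioning on it multiplies the probability of any event depending on $j$ variables of level $\ell$ by at most $e^{j/(\mu R)}$.*

**Proof.** By (F2), at most $2\mu R^4$ placements spell any given word of length $k$. We define two kinds of bad events.

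*Counts.* The first kind is a failure of the first inequality in (3) for one count $Z$. The attainable positions of a segment lie within $k^4$ consecutive positions. At most $J$ of them spell a given word, since otherwise the first would be crowded. By (F3), each segment contributes between $0$ and $\beta=8J/\sqrt R$ to $\mathbb E_{\ell+1}Z$.

Segments of the same parity are independent, and their variances sum to at most $2\mu\beta$. Bernstein's inequality bounds the probability of the bad event by

$$4\exp\big(-\Omega(\eta^2/(\mu\beta))\big)=4\exp\big(-\Omega(\mu^{0.5}R^{0.15})\big).$$

*Flows.* Sliding a core along the string traces a walk in the de Bruijn digraph. For each core, take the walk from its least attainable position to its actual position. Let $\Psi$ count the uses of each arc by all these walks, and put $\Phi=\mathbb E_{\ell+1}\Psi-\mathbb E_\ell\Psi$. The starting points cancel, so

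$$\partial\Phi=\mathbb E_{\ell+1}N-\mathbb E_\ell N.$$

Let $d=\lceil10\log(\mu R)\rceil\le k$. For each $z\in\Sigma^{k+1-d}$, declare the event $|\Phi[z]|>q^d/R$ bad.

Let $T_j$ count the placements in segment $j$ at which the word of length $k+1$ ends in $z$. This segment contributes between $0$ and $T_j$ to $\mathbb E_{\ell+1}\Psi[z]$. We have $T_j\le4R^3$ and $\sum_jT_j\le2\mu R^4q^d$, so $\sum_jT_j^2\le8\mu R^7q^d$. Hoeffding's inequality, applied to each parity class, bounds the probability of the bad event by

$$4\exp\big(-q^d/(16\mu R^9)\big)\le4e^{-\mu R/16}.$$

*Dependencies.* Each bad event depends on at most $4\mu R^4q^d$ variables. Each variable affects at most $8R^3$ placements. Each placement matters to at most three bad events: one core count, one degree and one flow event.

Since $\mu\to\infty$, the local lemma applies with $p=\exp(-(\mu R)^{0.1})$ and $K=(\mu R)^{15}$, and $4pK\le1/(\mu R)$. If no bad event occurs, Proposition 1(b) with $b=1/R$ gives the second bound in (3). □

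**Proposition 6.** *Whp a random string has a balanced partition with exactly $m+10k$ cells.*

**Proof.** Draw the string, and abort if it fails Proposition 4. Then treat the levels in order. At level $\ell$, abort if some attainable position is $\lceil(\mu R_\ell)^{0.1}\rceil$-crowded. Otherwise sample this level conditioned on the event of Proposition 5.

Since $\sum_\ell R_\ell^{-1/8}\ln R_\ell=O(1)$, every expected count stays within $O(\mu^{0.8})$ of $\bar Z$. Thus the hypothesis $\mathbb E_\ell Z\le2\mu$ is maintained. If the process finishes, then

$$Z=\bar Z+O(\mu^{0.8})\ \text{ for all counts},\qquad\|N-\bar N\|_*=O(\mu^{0.8}\ln\mu).\tag{4}$$

The process is locally close to independent sampling. Fix the string and $j$ cells, and prescribe the variables of these cells up to some level. By (F1), (2) and Proposition 5, the probability that the process chooses these values is at most

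$$\prod_\ell e^{2j/(\mu R_\ell)}\le e^{j/\mu}\tag{5}$$

times their probability under independent sampling.

*The process finishes whp.* Under independent sampling, the attainable positions are independent of the string. At level $\ell$ there are at most $4mR_\ell\le2\mu R_\ell q^k$ placements. Apply Proposition 3(b) and (5) to one cell at a time. The probability of aborting at some level is at most

$$\sum_\ell4\mu R_\ell\Big(8\cdot2^{-(\mu R_\ell)^{0.1}}+k^8q^{-k/2}\Big)=o(1).$$

*Expansion.* Fix a letter $a$ and a vertex set $S$ of $G_a$ with $|S|=xq^k$, where $0<x\le1$. Under independent sampling, given the cuts, the long cells give edges inside $S$ independently. Each does so with probability at most $|S|^2q^{-2k-1}/4$. There are $(1+o(1))\Delta q^{k+1}$ long cells. Hence (5) gives, for every $j$,

$$\mathbb E\left[\binom{e(S)}j\mathbf 1_{\text{finish}}\right]\le\frac{\theta^j}{j!},\qquad\theta=0.26\,\Delta x|S|.$$

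It follows that $\mathbb E[(1+y)^{e(S)}\mathbf 1_{\text{finish}}]\le e^{\theta y}$ for $y\ge0$. Put $T=0.4\Delta|S|$ and $\rho=\theta/T=0.65x$, and take $1+y=1/\rho$. Then

$$\Pr(\text{finish and }e(S)\ge T)\le(\rho e^{1-\rho})^T\le(x/2)^{cT}$$

for an absolute constant $c>0$. The last step holds because $\ln(\rho e^{1-\rho})/\ln(x/2)$ is positive and continuous on $(0,1]$ and tends to one as $x\to0$.

There are at most $(2e/x)^{|S|}$ sets of this size. The probability that the process finishes with some $e(S)\ge T$ is therefore at most

$$q\sum_{i\ge1}\big(e\,2^{1-0.4c\Delta}\big)^i=o(1).$$

By (4), all degrees are at least $0.99\Delta$. So whp every such $S$ has a cut of size at least $0.19\Delta|S|$, which gives (B3).

*The ends.* Whp no word of length $\lfloor k/2\rfloor$ occurs twice within the first and last $11k^2$ letters. The $10k$ end cells then add at most one to each degree. Their core vector $N'$ satisfies $N'[z]\le1$ for $|z|\ge k/2$, and $N'[z]\le20k$ always. By (1) and Proposition 1(a), $\|N'-\bar N'\|_*=O(1)$. Adding these cells cannot decrease a cut, and (4) gives (B1) and (B2). □

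### 5.4. The threshold

**Theorem 2.** *Let $q\ge2$ be fixed, and let $k=k(n)$ satisfy $n/(kq^k)\to\infty$. There are sets $\mathcal G_n\subseteq\Sigma^n$ with $|\mathcal G_n|=(1-o(1))q^n$ such that*

$$L_k(s,t)=\sum_{a\in\Sigma}\min(|s|_a,|t|_a)\qquad\text{for all }s,t\in\mathcal G_n.$$

**Proof.** Since $L_k$ is non-increasing in $k$, we may replace $k$ by the largest $k'\ge k$ with $n/(k'q^{k'})\ge\min(\mu,\ln\ln n)$. Afterwards $\mu\to\infty$ and $\mu\le2q\ln\ln n\le k$.

Let $\mathcal G_n$ consist of the strings that have a partition as in Proposition 6 and whose letter counts are all within $n^{2/3}$ of $n/q$. Almost all strings qualify. Since $q^k\ge n/k^2$, Proposition 2 applies to every pair of them. □

**Corollary.** *Let $s$ be random, and let $t$ be either an independent random string or a uniformly random anagram of $s$. Let $k^*$ be the largest $k\le n$ with $L_k=L_1$. Then $k^*-(\log n-\log\log n)$ is bounded in probability.*

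**Proof.** In both cases $t$ is uniform. Theorem 2 gives $k^*\ge\log n-\log\log n-\omega(n)$ whp, for every $\omega(n)\to\infty$.

For $k=\lceil\log n-\log\log n\rceil+9$ and large $n$, we have $1\le\lambda\le k^2/256$. For independent strings, Theorem 1 gives $n-L_k>n/k$ except with probability $2^{1-n/(4k)}$. On the other hand, $n-L_1=O(n^{2/3})$ whp, so $k^*<k$ whp.

For anagrams, discard the letter-count vectors of probability less than $n^{-q-1}$, which have total probability $o(1)$. Every remaining pair is at most $n^{q+1}$ times as likely as in the independent model. Hence $L_k<n=L_1$ whp. □

Theorem 2 has two computational consequences when $\mu\to\infty$. First, both linear relaxations of Ritt et al. (2009) match each position at most once, so their values lie between $L_k$ and $L_1$. Both therefore have gap zero on all pairs from $\mathcal G_n$.

Second, the proof is constructive. The Moser–Tardos algorithm avoids the bad events and obeys the same probability bound as conditioning (Haeupler et al., 2011, Theorem 2.2). All conditional expectations can be computed cell by cell, and Proposition 2 needs only matchings and network flows. A randomized algorithm with polynomial expected running time thus finds an optimal solution whp for random strings in this range.

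## 6. Similarity between the thresholds

When $\mu$ is small, we scan $s$ and skip letters until we reach a word that is still available in $t$. Always taking the first such word could bias the unused part of $t$. We avoid this by prescribing the distribution of the word at which the scan stops.

**Proposition 7.** *Let $\nu$ be a measure on $\Sigma^k$ of mass $0<|\nu|\le1$. Suppose that $q^{k-d}\nu[z]\le1+\varepsilon_d$ for all $0\le d<k$ and $z\in\Sigma^{k-d}$. There is a randomized rule that reads random letters and stops after $k+\tau$ of them, such that the last $k$ letters have distribution $\nu/|\nu|$ and*

$$|\nu|\,\mathbb E\tau\le\sum_{d<k}\varepsilon_d+k(1-|\nu|).$$

**Proof.** Let $\hat\nu=\nu/|\nu|$, let $\pi$ be the uniform distribution, and let $H$ be the stated right side divided by $|\nu|$. Put

$$f=H\pi-\sum_{d<k}(\hat\nu P^d-\pi).$$

By (1), $f\ge0$. Its total mass is $H$, and $f+\hat\nu=\pi+fP$.

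Whenever the last $k$ letters spell $y$, stop with probability $\hat\nu(y)/(f(y)+\hat\nu(y))$. By this identity and induction on time, the expected number of visits to $y$ is at most $f(y)+\hat\nu(y)$. The expected number of continuations is thus at most $H$. So the rule stops almost surely, and its final distribution is at most $\hat\nu$ pointwise, hence equal to it. □

**Theorem 3.** *There is a constant $C=C(q)$ such that, if $2\le\lambda\le k^2$, two independent random strings whp satisfy*

$$n-L_k\le Cn\,\frac{\ln\lambda}{\sqrt\lambda}.$$

**Proof.** The hypothesis implies $k\sim\log n$. By enlarging $C$, we may assume that $\lambda$ exceeds a large constant. Put

$$\Lambda=\ln\lambda,\qquad g=\lceil k\Lambda/\sqrt\lambda\rceil,\qquad\delta=g/k.$$

Then $g\ge2\ln k$ and $\Lambda/\sqrt\lambda\le\delta\le2\Lambda/\sqrt\lambda\le1/4$.

Cut $m=\lfloor n/(k+g)\rfloor$ disjoint pieces of length $k+g$ from $t$. The *windows* of a piece are its first $g$ substrings of length $k$. Regard $s$ as the beginning of an infinite random string.

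We perform one step for each $r=m,m-1,\dots,\lceil\delta m\rceil$, at which $r$ pieces remain. Let $\nu$ be the distribution of the word in a uniformly chosen remaining window. We use a measure $\nu'\le\nu$, defined below.

- With probability $|\nu'|$, apply Proposition 7 for $\nu'$ to the unread letters. Match the final word to a uniformly chosen remaining window that spells it.
- Otherwise, draw a word from the normalization of $\nu-\nu'$ and choose uniformly a remaining window that spells it. Read and match nothing.

In both cases, discard the piece containing the chosen window. Given $t$ and the past, this piece is uniform among the remaining ones. The order of discards is therefore independent of $t$, and at each step the remaining pieces are independent random words.

To define $\nu'$, put $p=rgq^{-k}$ and $M_d=pq^d$. We have $p\ge\delta^2\lambda/(2k)\ge1/k$, so $d_0=\lceil3\log k\rceil$ satisfies $M_{d_0}\ge k^2$. Set

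$$T_d=2(C_0M_d+\Lambda+d)\quad(d<d_0),\qquad T_{d_0}=M_{d_0}.$$

Starting from $\nu$, treat each $d\le d_0$ and $z\in\Sigma^{k-d}$ in turn, and remove just enough mass to ensure $rg\,\nu'[z]\le T_d$.

The number $W=rg\,\nu[z]$ has mean $M_d$. It is a sum of $r$ independent variables of the kind in Proposition 3(a). For $d<d_0$, that proposition gives

$$\mathbb E(W-T_d)^+\le e^{-T_d/2}\,\mathbb E[We^{W/2}]\le C_0M_d\,e^{C_0M_d-T_d/2}=C_0M_d\,e^{-\Lambda-d}.$$

For $d=d_0$, it gives $\mathbb E(W-T_d)^+\le\sqrt{\operatorname{Var}W}\le\sqrt{C_0}\,M_d/k$. Since $q^{k-d}M_d=rg$, summing over $z$ and $d$ yields

$$\mathbb E(1-|\nu'|)=O(1/\lambda+1/k)=O(\delta).\tag{6}$$

In Proposition 7 we may take $\varepsilon_d=T_d/M_d$ for $d<d_0$. For $d\ge d_0$ we may take $\varepsilon_d=0$, by summing the bounds at $d_0$. A step therefore skips $O(g+\Lambda/p)$ letters in expectation. The total number $Q$ of skipped letters satisfies

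$$\mathbb EQ=O\Big(mg+\frac{\Lambda q^k}{g}\sum_{r=\lceil\delta m\rceil}^{m}\frac1r\Big)=O\Big(\delta n+\frac{\Lambda^2n}{\lambda\delta}\Big)=O(\delta n).$$

By (6), the number $B$ of matched blocks satisfies $k\,\mathbb EB\ge n-O(\delta n)$. We read $kB+Q\le n+Q$ letters, so the blocks that end beyond position $n$ have total length at most $Q+k$. Dropping them gives $\mathbb E(n-L_k)=O(\delta n)$.

Finally, changing one letter changes $L_k$ by less than $2k$, because blocks can be taken shorter than $2k$. The bounded differences inequality (McDiarmid, 1989) gives

$$\Pr(L_k<\mathbb EL_k-\delta n)\le\exp\big(-\delta^2n/(4k^2)\big)=o(1).\quad\square$$

For $k=\log n+\gamma\log\log n+O(1)$ we have $\lambda=\Theta((\log n)^{1-\gamma})$. Theorems 1–3 therefore give Table 1.

## 7. Conclusions

For uniformly random strings of equal length over a fixed alphabet, the minimum block length in MCCB first changes the optimum at $\log n-\log\log n$, up to a term bounded in probability. Any fixed $k$ makes Carla coincide with a comparison of letter counts on almost all long strings. To give independent strings a score near zero, $k$ must reach about $\log n+\log\log n$. These statements are asymptotic and do not cover the short strings in the experiments of Ritt et al. (2009).

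A factor $\ln\lambda$ remains between Theorems 1 and 3, and we do not know which bound gives the true order. It would also be useful to locate the thresholds for non-uniform letter frequencies, where words made of rare letters have few occurrences to choose from.
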